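# Optimal Service Mode Assignment with Several Modes and a Fast Cloud: Staircases, Idle Gaps and Ruler Patterns

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider an offloading system with Poisson arrivals and exponential service times. Each job is either sent to the cloud or first processed locally in one of $M$ mixed modes. For $M=1$, Jeff and Modiano showed, under a monotonicity conjecture, that the delay-optimal policy is switch-type. We determine what replaces this structure for general $M$, assuming that the cloud is sufficiently fast and that the modes remove cloud work at distinct rates.

The optimal policy is cloud-first. We describe its choice of mode in the states where the local server is free and no partly processed job is at the cloud. At a fixed cloud load below one, the modes form a staircase whose thresholds are given asymptotically by an explicit recursion. The steps are contiguous at light load and separated by idle gaps at heavier load, so switch-type structure fails already for $M=2$. In heavy traffic the staircase can fail too: the modes always follow a subsequence of a ruler word, and suitable menus produce the entire word. The general structure theorem covers discounted cost at all stable loads, and average cost when the cloud's spare capacity exceeds a constant.

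## I. Introduction

### A. Motivation

A job such as a neural network inference can be handed to the cloud at any of several split points [3]. An early split occupies the local server briefly and saves little cloud work. A late split saves more, but commits both the job and the local server for longer.

Jeff and Modiano [1] analyzed this decision for a single split point. They showed that an idle cloud should always receive a job. Assuming an *urgency-monotonicity* conjecture, they also showed that the local server should be used exactly when the queues exceed a threshold. They left multi-mode systems open.

The natural guess for several modes is a staircase: idle when the backlog is small, then use successively more efficient modes as it grows. We show that whether this guess is right depends on the load.

### B. Contributions

The *efficiency* of a mode is the rate at which it removes cloud work. We assume distinct efficiencies and a cloud rate $K$ that is large relative to the local rates. Our results on mode choice concern the *clear states*, in which the local server is free and the cloud holds only an offloaded job.

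1. **General structure.** Every optimal policy is cloud-first. Between two separate backlog ranges that use the same action, some range uses a more efficient one. This allows at most $2^M-1$ thresholds.
2. **Fixed load.** For a fixed cloud load $\rho<1$ and $K\to\infty$, the modes appear in order of efficiency, and a scalar recursion gives their thresholds. Consecutive modes of efficiencies $\eta<\eta'$ are separated by about $\log(\eta'/\eta)/\log(1/\rho)$ backlog levels at which the local server must stay idle. Thus one more waiting job can turn the optimal action from working to idling.
3. **Heavy traffic.** When $1-\rho$ is of order $K^{-1/2}$, there are menus for which all $2^M-1$ thresholds occur, spaced at order $\sqrt K$. For these menus and discounted cost, a monotone cloud-first policy loses a fixed fraction of the local server's benefit from some initial state.

### C. Related work

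If the local server completes whole jobs, the case $M=1$ is the slow-server problem. Threshold optimality there was proved by Lin and Kumar [4], and again by Walrand [5] and Koole [6]. Wang et al. [7] recently extended it to two identical slow servers. Monotone policies are also the rule in service-rate control [8]. Static assignment between two offloading modes is studied in [2]. We know of no earlier structural result for dynamic assignment among several mixed modes.

The mechanism behind a single gap is known in investment theory. Décamps, Mariotti and Villeneuve [9] showed that an investor who makes one irreversible choice between two projects waits near the point of indifference. Ha and Jeon [10] found disconnected regions in a job-switching model. In our problem the choice recurs, and its payoffs are determined by the controlled queue.

Our dummy-job couplings follow [1], [5]. Theorem 1(a) generalizes the lemma of [1] that excludes idling between two levels that use the mixed mode. Lemma 7 adapts the nondegeneracy argument for obstacle problems [11].

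**Paper Structure.** Section II defines the model. Section III states the results and derives them from lemmas proved in the appendices. Section IV works out an example, and Section V lists what remains open.

## II. System Model

### A. Operational Regime

Jobs join a base queue as a Poisson process of rate $\lambda$. Each is eventually assigned, irrevocably, in one of the following ways.

- **Offloading.** The job needs an exponential cloud service of rate $K$.
- **Mixed mode $m\in\{1,\dots,M\}$.** The job needs an exponential local service of rate $b_m$. It then needs an exponential cloud service of rate $c_m=K/(1-f_m)$, where $0<f_m<1$.

Service times are independent. The local server holds one job, and the cloud has one slot for an offloaded job. The cloud never idles while it holds a job. It gives preemptive priority to the shortest expected processing time, with a fixed rule for ties. For $M=1$ this is the model of [1], with $K$ in place of $K\mu_0$.

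The *menu* is the list of pairs $(b_m,f_m)$. Mode $m$ has efficiency $\eta_m=b_mf_m$, and we assume
$$0=\eta_0<\eta_1<\dots<\eta_M .$$
Put $b=\max_m b_m$, $\delta=\min_m(\eta_m-\eta_{m-1})$ and $\rho=\lambda/K$. Stability requires $\lambda\le K+\eta_M$.

The discount rate is $\beta\in[0,1]$, where $\beta=0$ denotes average cost. The upper limit only fixes the time unit. For $\alpha>0$, let $z(\alpha)\in(0,1)$ be the smaller root of $\lambda z^2-(\lambda+K+\alpha)z+K=0$. Define
$$D(\alpha)=\frac{\alpha}{1-z(\alpha)}=\frac{K-\lambda+\alpha+\sqrt{(K-\lambda+\alpha)^2+4\lambda\alpha}}{2}.$$
For $\lambda<K$, set $z(0)=1$ and $D(0)=K-\lambda$. We abbreviate
$$D=D(\beta),\qquad \alpha_m=b_m+\beta,\qquad z_m=z(\alpha_m),\qquad \zeta_m=\rho z_m .$$
Here $\zeta_m<1$, because $1/\zeta_m$ is the larger root.

**Fast-cloud assumption.** We assume $\lambda\le 2K$ and $D\ge D_0$, where $D_0$ is a sufficiently large constant depending only on the menu.

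For average cost this says $K-\lambda\ge D_0$. For fixed $\beta>0$ it holds at all stable loads once $K$ is large. Indeed, such loads satisfy both $D\ge K-\lambda$ and $D(D+\eta_M)\ge\lambda\beta$.

### B. State and admissible controls

A state is $s=(n,i,j,y)$, with the following components.

| Symbol | Meaning |
|---|---|
| $n$ | number of jobs in the base queue |
| $i\in\{0,\dots,M\}$ | mode in local service, or $0$ if the server is free |
| $j\in\{0,1\}$ | occupancy of the offloading slot |
| $y\in\mathbb N_0^M$ | numbers of mixed-mode jobs at the cloud |

We write $|s|$ for the number of jobs, $|y|=\sum_m y_m$, $\emptyset$ for the empty state and $\mathbf 1_m$ for a unit vector. A job is *raw* if it is in the base queue or the offloading slot.

Idling is always admissible. If $n\ge1$, offloading ($U_0$) is admissible when $j=0$, and starting mode $m$ ($U_m$) is admissible when $i=0$. Assignments take no time and may be made in succession.

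### C. Dynamic Programming Formulation

For $\beta>0$, let $J_\beta(s;\pi)=\mathbb E_\pi\int_0^\infty e^{-\beta t}|s_t|\,dt$. Let $V=V_\beta$ be its minimum over non-anticipating policies, and put $g=0$. Let $\mathcal A$ be the generator of arrivals and service completions, and define
$$r(s)=|s|-g+\mathcal AV(s)-\beta V(s).$$
The optimality equation states that
$$r(s)\ge0,\qquad V(Us)\ge V(s)\quad\text{for every admissible assignment }U, \tag{1}$$
with at least one equality at each $s$. Idling is optimal when $r(s)=0$, and $U$ is optimal when $V(Us)=V(s)$. A stationary policy is *delay-optimal* if it takes an optimal action in every state.

For average cost we let $\beta\downarrow0$. Lemma 1(a) gives $V_\beta(s)\ge V_\beta(\emptyset)$. Offloading every job shows that $V_\beta(s)-V_\beta(\emptyset)=O((1+|s|)^2)$ and that $\beta V_\beta(\emptyset)$ is bounded. Along a subsequence, these two quantities therefore converge to limits $V(s)$ and $g$, which satisfy (1) with $\beta=0$. The corresponding delay-optimal policies minimize the average number of jobs, and hence the average delay [12].

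### D. Special Policies

**Definition 1 (Cloud-first).** A policy is *cloud-first* if it never idles when $n\ge1$ and the cloud is empty.

**Definition 2 (Profile).** The *clear state of level* $N\ge1$ is $(N-1,0,1,0)$. The *profile* $a(N)$ of a policy is the mode it starts there, with $a(N)=0$ for idling. A *band* is a maximal interval on which $a$ is constant, and a *threshold* is a boundary between bands. The *pattern* is the sequence of band labels.

**Definition 3 (Urgency-monotone).** A profile is *urgency-monotone* if $a(N+1)=0$ implies $a(N)=0$.

Definition 3 is the monotonicity condition of [1], restricted to clear states. Any multi-mode notion of a switch-type policy would include it.

The *ruler words*, also called Zimin words [13], are defined by $Z_0=0$ and $Z_m=Z_{m-1}\,m\,Z_{m-1}$. For example, $Z_2=0102010$.

## III. Analysis

### A. Coupling Framework

We compare the system with an M/M/1 queue of arrival rate $\lambda$ and service rate $K$. Its generator on $N\ge1$ is
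$$L\psi(N)=\lambda[\psi(N+1)-\psi(N)]+K[\psi(N-1)-\psi(N)].$$
If $\tau_N$ is its emptying time from $N$, put
$$P(N)=\mathbb E\int_0^{\tau_N}e^{-\beta t}dt=\frac1D\sum_{k=0}^{N-1}z(\beta)^k .$$
The function $P$ is increasing and concave, with $P(0)=0$ and $(L-\beta)P=-1$. In particular,
$$P(N)\le N/D,\qquad P(N+k)\le(1+k/N)P(N).$$
Since $P(1)\ge 1/(K+\beta)$, we also have $K\ge D-1$.

Let $u(N)$ be the value of the clear state of level $N$. Put $u(0)=V(\emptyset)$ and $p(N)=u(N)-u(N-1)$.

**Lemma 1 (Marginal costs).** Let $s'$ be obtained from $s$ by deleting one job.

- (a) We have $V(s)\ge V(s')$. If the job is in local service in mode $m$, then $V(s)-V(s')\ge1/\alpha_m$.
- (b) If the job is raw, then $1/(K+\beta)\le V(s)-V(s')\le P(|s|)$.
- (c) For $N\ge2$, we have $p(N)\ge(1-2/N)(1-b/D)P(N)$.

*Proof.* See Appendix A.

Deleting the job to be assigned from both $s$ and $U_ms$ gives
$$V(U_ms)-V(s)\ge 1/\alpha_m-P(|s|). \tag{2}$$
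So mode $m$ can be optimal only if $|s|\ge D/(b_m+1)$. No mixed mode is started below $N_*=D/(b+1)$.

### B. Main Results

**Theorem 1 (Cloud-first and ruler structure).** Under the fast-cloud assumption, every delay-optimal policy is cloud-first, and its profile has two properties.

- (a) Between any two bands with the same label lies a band with a larger label.
- (b) We have $a(N)=M$ for all large $N$.

Consequently the pattern is a subsequence of $Z_{M-1}M$, and there are at most $2^M-1$ thresholds.

**Theorem 2 (Idle gap).** Under the same assumption, suppose that an optimal profile uses a mixed mode other than $M$. Let $T$ be the first level of mode $M$, and let $m$ be the last mixed mode used below $T$. The number $d$ of idle levels immediately below $T$ satisfies
$$d\ \ge\ \frac{\log\big((\eta_M-\varepsilon)/(\eta_m+\varepsilon)\big)}{\log(1/\zeta_m)}-2 .$$
Here $\varepsilon=C/D$, and $C$ depends only on the menu.

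The fixed-load result uses the following **threshold recursion**. Let $\bar P(t)=\int_0^te^{-\beta v}dv$. Start with $t_0=0$, $m_0=0$ and $\Phi_m(0)=1/\alpha_m$. Given $t_k$ and $m_k<M$, solve
$$\Phi_m'(t)=(\eta_{m_k}-\eta_m)\bar P(t)-\alpha_m\Phi_m(t),\qquad m>m_k,\quad t\ge t_k .$$
Let $t_{k+1}$ be the first time at which one of these functions vanishes, and let $m_{k+1}$ be the largest index that vanishes then. The recursion stops after $q\le M$ steps with $m_q=M$. Put $t_{q+1}=\infty$.

**Theorem 3 (Fixed load).** Fix the menu, $\beta$ and $\rho\in(0,1)$, and let $K\to\infty$. For large $K$, every optimal profile has the following properties.

- (a) Mixed modes appear in increasing order, each in at most one band. So there are at most $2M-1$ thresholds.
- (b) For $1\le k\le q$, the band of mode $m_k$ runs from $(t_k+o(1))(K-\lambda)$ to $(t_{k+1}+o(1))(K-\lambda)$. Apart from the first idle band, all other bands have $o(K)$ levels.
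- (c) Suppose $d\ge0$ idle levels separate consecutive mixed bands of modes $l<m$. Put $\Gamma=\log(\eta_m/\eta_l)/\log(1/\rho)$. Then $d\le\Gamma+o(1)$. If $m\in\{m_1,\dots,m_q\}$, then also $d\ge\Gamma-2-o(1)$.

In particular, for large $K$, the profile is nondecreasing if $\rho<\eta_1/\eta_M$. It is not urgency-monotone if $q\ge2$ and $\rho^2>\eta_{M-1}/\eta_M$.

**Theorem 4 (Heavy traffic).** Fix $\beta$, $\theta>0$ and any efficiencies $0<\eta_1<\dots<\eta_M$. Choose $b_M,b_{M-1},\dots,b_1$ in this order, each sufficiently large given the earlier choices, and set $f_m=\eta_m/b_m$. Let $\lambda=K-\theta\sqrt K$.

Then there is $\ell>0$ such that, for all large $K$, every optimal profile has pattern exactly $Z_{M-1}M$. Every band has at least $\ell\sqrt K$ levels, and every threshold is at most $2\sqrt K$.

The intuition is as follows. Starting a mode earns a return proportional to its efficiency, but it locks the local server. Just outside a band of a more efficient mode, the backlog may soon move into that band, and it pays to keep the server free. A sufficiently short mode can use the middle of the resulting gap. That mode then creates two gaps of its own.

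At fixed load the backlog drifts down quickly, so gaps are short and lie only below efficient bands. In heavy traffic it moves both ways, and the nesting can repeat for every mode.

### C. Cloud-First Behavior

**Lemma 2.** If $n\ge1$, $j=0$ and $y=0$, then offloading is optimal and idling is not.

*Proof.* See Appendix A.

This lemma gives one-dimensional equations along the clear states. For $N\ge2$, define
$$G_m(N)=V(N-2,m,1,0),\qquad w_m(N)=V(N-2,0,1,\mathbf 1_m).$$
Also put $G_m(0)=G_m(1)=V(0,m,0,0)$ and $w_m(1)=V(0,0,0,\mathbf 1_m)$. Set
$$\phi_m=G_m-u,\qquad h_m=b_m(u-w_m),\qquad h_0=0,\qquad R(N)=r(N-1,0,1,0).$$
Thus $\phi_m$ is the loss from starting mode $m$, $h_m$ is its rate of return, and $R$ is the rate of loss from idling.

**Lemma 3.** Let $a$ be an optimal profile. Then $\phi_m\ge0$, and $\phi_m(N)=0$ whenever $a(N)=m$. Moreover $\phi_m(0)=\phi_m(1)+p(1)$. For $N\ge1$,
$$(L-\alpha_m)\phi_m(N)=h_m(N)-R(N), \tag{3}$$
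$$0\le R(N)\le h_{a(N)}(N), \tag{4}$$
$$\phi_m(N)=z_m\phi_m(N-1)+\frac{z_m}{K}\sum_{k\ge0}\zeta_m^k\,(R-h_m)(N+k). \tag{5}$$
If $\phi_m$ vanishes at $N-1$, $N$ and $N+1$, then $R(N)=h_m(N)$. If $a(N)=m\ge1$, then
$$\sum_{k\ge0}\zeta_m^k(R-h_m)(N+k)\le0,\qquad \sum_{k=0}^{N-1}z_m^k(R-h_m)(N-k)\le0. \tag{6}$$

**Lemma 4.** For $N\ge1$, we have $R(N)\le bP(N)$ and
$$|h_m(N)-\eta_mP(N)|\le C_0\Big(\frac1N+\frac1D\Big)P(N)\le \frac{C_0(1+P(N))}{D}, \tag{7}$$
where $C_0$ depends only on the menu.

Both lemmas are proved in Appendix A. Put $\varepsilon=C_0(b+2)/D$, and take $D_0$ large enough that $4\varepsilon<\delta$. For $N\ge N_*$ we obtain
$$|h_m-\eta_mP|\le\varepsilon P,\qquad h_m-h_{m-1}\ge\delta P/2 . \tag{8}$$

### D. Ruler Structure and Idle Gaps

*Proof of Theorem 1.* Lemma 2 gives the cloud-first property.

Part (a) is immediate for label $0$. Suppose $a(N_1)=a(N_2)=m\ge1$ and $a\le m$ between these levels. Then $N_1\ge N_*$, so (3), (4) and (8) give $(L-\alpha_m)\phi_m\ge0$ on the interval. Hence $\phi_m$ has no positive interior maximum. It vanishes at both ends, so it vanishes throughout. At each interior level we then have $h_m=R\le h_{a(N)}$, which forces $a(N)=m$. Thus $N_1$ and $N_2$ lie in the same band.

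For (b), note that $R\le h_M$ on $N\ge N_*$. There, (5) gives
$$\frac{z_M}{K}(h_M-R)(N)\le\phi_M(N-1)-\phi_M(N).$$
Since $\phi_M\ge0$, the sum of $h_M-R$ over these levels is finite. Each level with $a(N)\ne M$ contributes at least $\delta P(1)/2$, so there are finitely many such levels.

Finally, in a word on $\{0,\dots,m\}$ with property (a), the letter $m$ occurs at most once. By induction, the word is a subsequence of $Z_m$. Our pattern ends in $M$, so it is a subsequence of $Z_{M-1}M$, which has $2^M$ letters. ∎

*Proof of Theorem 2.* Let $N=T-d-1$, so that $a(N)=m$. By Theorem 1 and Lemma 3, $R=h_M$ from level $T+1=N+d+2$ onward. Using (6), (8), $R\ge0$ and the monotonicity of $P$, we get
$$\zeta_m^{d+2}(\eta_M-\varepsilon)\sum_k\zeta_m^kP(N+k)\le\sum_k\zeta_m^kR(N+k)\le(\eta_m+\varepsilon)\sum_k\zeta_m^kP(N+k).$$
Cancel the common sum and take logarithms. ∎

When $\lambda=K-\theta\sqrt K$, we have $\log(1/\zeta_m)=O(K^{-1/2})$. So for every menu in this regime, an optimal profile either uses only mode $M$ or has an idle gap of at least $c\sqrt K$ levels, with $c>0$ independent of $K$.

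### E. Staircase Behavior at Fixed Load

*Proof of Theorem 3.* Lemma 5 below gives (a) and the upper bound in (c). Lemma 6 gives (b). The bands of $m_1,\dots,m_q$ therefore have lengths tending to infinity, so Lemma 5 also gives the lower bound in (c). The two final assertions follow because $\Gamma<1$ for every pair in the first case, and $\Gamma>2$ for the last pair in the second. ∎

**Lemma 5.** In the setting of Theorem 3, suppose $a(N)=l\ge1$, the next $d\ge0$ levels are idle, and $a(N+d+1)=m\ge1$. Then
$$\eta_l-O(1/K)\le\big(\rho+O(1/K)\big)^d\big(\eta_m+O(1/K)\big). \tag{9}$$
If a band of mode $m$ begins at $N+d+1$ and its length tends to infinity, then also $\rho^{d+2}\eta_m\le\eta_l+o(1)$.

**Lemma 6.** The band endpoints, divided by $K-\lambda$, converge as stated in Theorem 3(b).

Both lemmas are proved in Appendix B.

*Remark.* Splitting a job with no overhead gives all modes the same efficiency. Lemmas 1–5 do not use distinctness, and in this case (9) forces $d=0$. So at fixed load and large $K$, gaps between mixed modes arise only from unequal efficiencies.

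### F. Ruler Behavior in Heavy Traffic

In this subsection and Appendix C, $\lambda=K-\theta\sqrt K$, and positions and lengths are measured in units $x=N/\sqrt K$. The next two lemmas hold for all large $K$ once the whole menu is fixed. Their constants $b^*$ and $\gamma$ may depend on $\theta$, $\beta$, $\ell$ and the efficiencies, but not on the local rates of the other modes.

**Lemma 7 (Filling).** For $\ell\in(0,1]$ there is $b^*$ with the following property. If $b_m\ge b^*$ and $a\le m$ on $[x_0-\ell,x_0+\ell]\subset[\ell,3]$, then $a=m$ on $[x_0-\ell/3,x_0+\ell/3]$.

**Lemma 8 (Separation).** For $\ell\in(0,1]$ there is $b^*$ such that each $b_m\ge b^*$ admits $\gamma>0$ with the following property. A point of $[\ell,3]$ with $a=m$ is at distance at least $\gamma$ from every band of a mode above $m$ whose length is at least $\ell$.

*Proof of Theorem 4.* Call a maximal interval of $\{a<m\}$ an *$m$-hole*. We prove the following by downward induction on $m$, for large $K$.

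> There are exactly $2^{M-m}$ $m$-holes, all in $(0,2]$. Each of them, and each band with label at least $m$, has length at least $\ell_m$. The constant $\ell_m\in(0,1]$ does not depend on $b_1,\dots,b_{m-1}$.

For $m=M$, apply Lemma 7 with $x_0=2$ and $\ell=1$. By Theorem 1, the band of mode $M$ is a half-line starting below $2$. By (2), it starts no earlier than $\theta/(b_M+1)$. This proves the base case.

Assume the claim for $m+1$. Put $\ell=\ell_{m+1}/5$, and choose $b_m>\eta_m$ large enough for both lemmas. Lemma 7, applied at the midpoint of each $(m+1)$-hole, gives a band of mode $m$ of length at least $\ell/2$. By Theorem 1(a), it is the only band of mode $m$ in that hole.

Any end of this band that faces a higher band lies in $[\ell,2]$. By Lemma 8 it is at distance at least $\gamma$ from that band. By (2), the leftmost new band is at distance at least $\theta/(b_m+1)$ from the origin. So every $(m+1)$-hole contains exactly two $m$-holes, with lengths bounded below independently of $b_1,\dots,b_{m-1}$. This completes the induction.

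For $m=1$ we obtain $2^{M-1}$ idle bands, and hence at least $2^M$ bands. By Theorem 1, the pattern is $Z_{M-1}M$. ∎

The idle gaps are actually visited, and ignoring them has a cost.

**Proposition 1.** In the setting of Theorem 4, let $M\ge2$ and let $K$ be large.

- (a) Starting empty, every delay-optimal policy reaches a clear state in each idle band with positive probability.
- (b) For $\beta>0$, there are $c,C>0$, independent of $K$, with the following property. Let $\pi$ be a stationary policy that offloads first whenever the cloud is empty and has an urgency-monotone profile. Then $J_\beta(s;\pi)\ge V(s)+c$ at some clear state of level at most $2\sqrt K$. The policy that offloads every job costs at most $V(s)+C$ at all such states.

*Proof.* See Appendix C.

## IV. A Worked Example

Take average cost and a unit-speed local server with a mean overhead of $0.1$ per job. Allow it to process either 10% or 90% of a job.

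| Mode | $f_m$ | $1/b_m$ | $\eta_m$ |
|---|---|---|---|
| 1 | 0.1 | 0.2 | 0.5 |
| 2 | 0.9 | 1.0 | 0.9 |

In the first step of the recursion, $\Phi_m$ vanishes when $(1-f_m)e^{-b_mt}=f_m(b_mt-1)$. For mode 1 this happens at $t_1\approx0.42$, while for mode 2 it would require $t>1$. In the second step, $\Phi_2(t)\approx0.541e^{-t}-0.4(t-1)$, which vanishes at $t_2\approx1.35$.

For large $K$, the optimal profile therefore starts using mode 1 near level $0.42(K-\lambda)$ and mode 2 near level $1.35(K-\lambda)$.

- At $\rho=0.5$, we have $\Gamma\approx0.85$. There is no gap, and the pattern is $012$.
- At $\rho=0.9$, we have $\Gamma\approx5.58$. There are four or five idle levels between the two modes, and the pattern is $0102$.

For three modes, the menus of Theorem 4 give the heavy-traffic pattern $01020103$.

## V. Conclusion

With a fast cloud, the cloud-first rule extends to every menu with distinct efficiencies, but switch-type structure does not. On clear states, the optimal policy is a contiguous staircase at light load and a staircase with computable gaps at heavier fixed load. In heavy traffic it can follow the full ruler word.

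Several questions remain. We have not described mode choice at all states with mixed-mode jobs at the cloud, and our counterexamples do not contradict the conjecture of [1], which concerns $M=1$. The required cloud speed is not explicit. For average cost, stable loads with $K-\lambda<D_0$ are not covered. Finally, the loss in Proposition 1 is a fixed fraction of the local server's benefit, but that benefit is itself a lower-order part of the total cost in this regime.

## Appendix A: Proofs supporting Theorem 1

We take $D_0$ large enough that $b\le K$, $N_*\ge2$ and the numerical bounds below hold. Lemma 1 and inequality (11) are proved for $\beta>0$. They pass to the limit $\beta\downarrow0$.

### A. Proof of Lemma 1

*Lower bounds.* Let the system started at $s'$ simulate an optimal system started at $s$, with a dummy in place of the deleted job. It copies every assignment of a real job, with the same service times.

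Real jobs reach the cloud at the same times in both systems. Under a fixed preemptive priority order, each has received at least as much service in the smaller system at every time. So the simulation is non-anticipating, the copied assignments are admissible, and no real job leaves later.

The cost saved is at least the discounted sojourn time of the dummy. A dummy in local service stays for at least an exponential time of rate $b_m$. A raw dummy needs an exponential service of rate at most $K$. This proves (a) and the lower bound in (b).

*Upper bound in (b).* Let the system started at $s$ copy an optimal system started at $s'$. Place the extra job in the offloading slot whenever the copied system leaves that slot empty. If the copied system then offloads a job, exchange the names of the two jobs. Memorylessness makes this exchange valid.

The extra job delays no other job. While it is present, the cloud completes jobs at rate at least $K$. So the total count is dominated by the M/M/1 queue started at $|s|$, and the extra job leaves by time $\tau_{|s|}$.

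*Part (c).* Delete a base-queue job from the clear state of level $N$. Base-queue jobs are interchangeable, so the dummy may be assigned only when it is alone in that queue. It then stays at least until the number of raw jobs falls to one.

Raw jobs complete at rate at most $K$. The number of local starts is at most one plus the number of local completions, which occur at rate at most $b$. Hence $p(N)\ge\tilde P(N-2)$, where $\tilde P$ is defined like $P$ with service rate $K+b$.

The generator $\tilde L$ of this faster queue satisfies $(\tilde L-\beta)P\ge-1-b/D$. Dynkin's formula gives $P\le(1+b/D)\tilde P$. Concavity gives $P(N-2)\ge(1-2/N)P(N)$, and (c) follows. ∎

### B. Proof of Lemma 2

On states with $n\ge1$ and $j=0$, put $\chi(s)=V(U_0s)-V(s)$. Let $s^-$ be $s$ with one base-queue job deleted. Lemma 1 gives $0\le\chi(s)\le P(|s|)$.

The transitions from $U_0s$ match those from $s$, except that the offloaded job can complete when $y=0$. Therefore
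$$r(U_0s)-r(s)=\mathcal A\chi(s)-\beta\chi(s)-\mathbb 1_{\{y=0\}}K\,[V(U_0s)-V(s^-)]. \tag{10}$$
By Lemma 1(b), $K[V(U_0s)-V(s^-)]\ge1/2$. We claim that
$$\chi(s)\le\psi(s):=2|y|/D. \tag{11}$$

If $y=0$, then $\mathcal A\psi\le2b/D\le1/4$. If $y\ne0$, then $\mathcal A\psi\le2(b-K)/D\le-1/4$. So (10) gives $\mathcal A(\chi-\psi)(s)\ge1/4$ whenever $r(s)=0$.

Suppose that $S=\sup(\chi-\psi)>0$. This supremum is finite because $P\le1/\beta$. For small $\omega>0$, choose $s$ with $(\chi-\psi)(s)>S-\omega>0$. Offloading is not optimal at $s$, since $\chi(s)>0$. Suppose some $U_m$ is optimal there.

- If $n=1$, then $|y|+1=|s|\ge N_*\ge2$. So $\chi(s)\le(|y|+1)/D\le\psi(s)$, a contradiction.
- If $n\ge2$, then $\chi(U_ms)=V(U_mU_0s)-V(s)\ge\chi(s)$, and $\psi$ is unchanged. Replace $s$ by $U_ms$, where no mixed mode is admissible.

We may thus assume that $r(s)=0$. Then
$$1/4\le\mathcal A(\chi-\psi)(s)\le(\lambda+b+\max_mc_m)\,\omega,$$
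which is false for small $\omega$. This proves (11).

At $y=0$, (11) gives $\chi(s)=0$ and $\mathcal A\chi(s)\le2b/D$. So offloading is optimal, and (10) gives $r(s)\ge1/4$. ∎

### C. Proof of Lemma 3

No assignment is admissible in the states that define $G_m$, so $r=0$ there. Lemma 2 identifies the values of their successors and of the successors of the clear states. For $N\ge1$ this gives
$$N-g+(L-\beta)G_m+b_m(w_m-G_m)=0,\qquad N-g+(L-\beta)u=R. \tag{12}$$
Subtracting yields (3). The formula for $\phi_m(0)$ follows from $G_m(0)=G_m(1)$.

For $N\ge2$, (1) gives $\phi_m(N)\ge0$, with equality when $a(N)=m$. Lemma 1 gives $\phi_m(1)\ge1/\alpha_m-1/D>0$.

If $a(N)=0$, then $R(N)=0$. If $a(N)=m\ge1$, then $L\phi_m(N)\ge0$, so $R(N)\le h_m(N)$. This proves (4). The equality case is immediate from (3).

Multiply (3) at level $N+k$ by $\zeta_m^k$ and sum over $k\ge0$. The sums converge because $V$ grows polynomially. Since $K\zeta_m^2-(\lambda+K+\alpha_m)\zeta_m+\lambda=0$, the left side reduces to
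$$K\phi_m(N-1)-(K/z_m)\phi_m(N).$$
This proves (5), and with it the first inequality in (6).

For the second inequality, multiply (3) at level $N-k$ by $z_m^k$ and sum over $0\le k<N$. The left side reduces to
$$\lambda\phi_m(N+1)-\frac K{z_m}\phi_m(N)+Kz_m^{N-1}\big[\phi_m(0)-\zeta_m\phi_m(1)\big].$$
This is nonnegative when $\phi_m(N)=0$. ∎

### D. Proof of Lemma 4

We first show that $r(s)\le bP(|s|)$ whenever $j=1$. If $r(s)>0$, then some $U_k$ with $k\ge1$ is optimal, and $r(U_ks)=0$. Let $\hat s$ be the state reached from $U_ks$ by a local completion, and let $\nu(s,s')$ denote the transition rates. Using $V(U_ks)=V(s)$, we get
$$r(s)=\sum_{s'}\nu(s,s')\,[V(s')-V(U_ks')]+b_k\,[V(s)-V(\hat s)]. \tag{13}$$
Every term of the sum is nonpositive. By Lemma 1, $V(\hat s)\ge V(s^-)\ge V(s)-P(|s|)$, which proves the bound. In particular $R\le bP$.

Next define
$$R_m(N)=N-g+\lambda[w_m(N+1)-w_m(N)]+c_m[u(N-1)-w_m(N)]-\beta w_m(N).$$
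For $N\ge2$ this equals $r(N-2,0,1,\mathbf 1_m)$, so $0\le R_m\le bP$. Also $R_m(1)\ge0$, because $V(1,0,0,\mathbf 1_m)\le w_m(2)$.

Let $\sigma=u-w_m$. Subtract the last display from the equation for $u$ in (12), and use $c_m-K=c_mf_m$. This gives
$$(\lambda+c_m+\beta)\,\sigma(N)=\lambda\sigma(N+1)+c_mf_mp(N)+R_m(N)-R(N).$$
Iterating, we obtain
$$\sigma(N)=\frac{1}{c_m+\beta}\,\mathbb E\big[(c_mf_mp+R_m-R)(N+X)\big],$$
where $X$ is geometric on $\mathbb N_0$ with mean $\lambda/(c_m+\beta)\le2$.

We have $P(N)\le\mathbb EP(N+X)\le(1+2/N)P(N)$ and $c_m\ge K\ge D-1$. For $N\ge2$, Lemma 1(b) and (c) therefore give
$$\sigma(N)=\big(f_m+O(1/N+1/D)\big)P(N).$$
For $N=1$, the same formula gives $\sigma(1)\ge-3bP(1)/K$, and Lemma 1 gives $\sigma(1)\le p(1)\le P(1)$. Multiplying by $b_m$ proves (7). ∎

## Appendix B: Proofs supporting Theorem 3

Here $D(\alpha)/(K-\lambda)\to1$ for each fixed $\alpha$. So $1-z_m=O(1/K)$, and $N_*$ is of order $K$.

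### A. Proof of Lemma 5

For $N\ge N_*$, define
$$\bar R(N)=\frac{1-\rho}{P(N)}\sum_{k\ge0}\rho^kR(N+k).$$
We use Lemma 4, the bound $0\le\rho^k-\zeta_m^k\le k\rho^k(1-z_m)$, and $P(N)\le P(N+k)\le(1+k/N)P(N)$. Uniformly in $N\ge N_*$, they give
$$\frac{1-\rho}{P(N)}\sum_{k\ge0}\zeta_m^k(R-h_m)(N+k)=\bar R(N)-\eta_m+O(1/K).$$
Together with (5) and $\phi_m\ge0$, this yields three implications.

- If $a(N)=m\ge1$, then $\bar R(N)\le\eta_m+O(1/K)$.
- If $a(N-1)=l\ge1$, then $\bar R(N)\ge\eta_l-O(1/K)$.
- If $a(N)=0$, then $\bar R(N)\le(\rho+O(1/K))\bar R(N+1)$.

Chaining them across the idle levels proves (9). For large $K$, (9) forces $l\le m$, and it forces $d=0$ if $l=m$.

In the interior of the band of mode $m$, which starts at level $N+d+2$, we have $R=h_m$. If that band's length tends to infinity, then $\bar R(N)\ge\rho^{d+2}\eta_m-o(1)$. The first implication gives $\bar R(N)\le\eta_l+o(1)$, which completes the proof. ∎

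### B. Proof of Lemma 6

Put $\Delta=K-\lambda$ and $t=N/\Delta$. Locally uniformly in $t$, we have $P(N)\to\bar P(t)$, $h_m(N)\to\eta_m\bar P(t)$ and $z_m^N\to e^{-\alpha_mt}$.

Let $T_m=\min\{N:a(N)\ge m\}$. Take any sequence of optimal profiles with $K\to\infty$. Pass to a subsequence on which every $T_m/\Delta$ has a limit $\tau_m\in[1/(b+1),\infty]$. Put $\tau_0=0$ and $\tau_{M+1}=\infty$, and define $\bar\eta(t)=\eta_m$ on $[\tau_m,\tau_{m+1})$.

By Lemma 5, the modes are ordered and the idle gaps between them are bounded. So $R(N)\to\bar\eta(t)\bar P(t)$ away from the points $\tau_m$.

At $N=1$, (5) reads
$$(1-z_m)\phi_m(1)=z_mp(1)+\frac{z_m}K\sum_{k\ge0}\zeta_m^k(R-h_m)(1+k). \tag{14}$$
The last term is $O(K^{-2})$, and $p(1)\le1/D$. Thus $\phi_m(1)\le1/\alpha_m+o(1)$. Since also $\phi_m(1)\ge1/\alpha_m-1/D$, we have $\phi_m(1)\to1/\alpha_m$.

Iterating (5) gives a Riemann sum. By dominated convergence, $\phi_m(N)$ converges locally uniformly to
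$$\Psi_m(t)=\frac{e^{-\alpha_mt}}{\alpha_m}+\int_0^te^{-\alpha_m(t-v)}\big(\bar\eta(v)-\eta_m\big)\bar P(v)\,dv\ \ge0 .$$

Suppose $\bar\eta$ agrees with the recursion up to $t_k$ and equals $\eta_{m_k}$ just after $t_k$. This is true for $k=0$. Until the next jump time $\tau$ of $\bar\eta$, we have $\Psi_m=\Phi_m$ for $m>m_k$.

If $\tau$ is finite, some mode above $m_k$ is used at a level $\tau\Delta+o(K)$. Its function $\Psi_m$ vanishes at $\tau$, so $\tau\ge t_{k+1}$. If $\tau>t_{k+1}$, then $\Psi_{m_{k+1}}$ has a negative derivative at its zero $t_{k+1}$, which contradicts $\Psi_{m_{k+1}}\ge0$. Hence $\tau=t_{k+1}$.

The mode used just after $\tau$ has $\Psi_m(\tau)=0$. It is the largest mode with this property, because the function of any larger one would become negative. So it is $m_{k+1}$.

By induction, every subsequential limit equals the output of the recursion. ∎

## Appendix C: Proofs supporting Theorem 4

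Terms $o(1)$ refer to $K\to\infty$ with the whole menu fixed. Put $\kappa(\alpha)=(\theta+\sqrt{\theta^2+4\alpha})/2$. Then
$$D(\alpha)/\sqrt K\to\kappa(\alpha),\qquad \zeta_m^{\sqrt K}\to e^{-\kappa(\alpha_m)},\qquad z_m^{\sqrt K}\to e^{-(\kappa(\alpha_m)-\theta)} .$$
We have $P\le x/\theta$. On $x\ge\ell$, $P$ is bounded below by a positive constant that depends only on $\ell$, $\theta$ and $\beta$.

By (7), $h_m=\eta_mP+o(1)$ on bounded ranges of $x$. For a polynomial $\psi(x)$, Taylor's formula gives $L\psi=\psi''-\theta\psi'+o(1)$ on such ranges.

### A. Proof of Lemma 7

We first bound $\phi_m$ independently of the local rates, assuming $b_m\ge1$. By (4) and (7), for large $K$,
$$R-h_m\le C_1(1+x)\quad\text{at all levels},\qquad C_1=1+2\eta_M/\theta .$$
Since $\zeta_m\le\rho=1-\theta/\sqrt K$, the last term of (5) is at most $C_2/\sqrt K$ for $x\le3$. Here $C_2=C_1(4/\theta+1/\theta^2)$.

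Now (14) gives
$$\phi_m(1)\le\frac{\kappa(\alpha_m)}{\alpha_m}\Big(\frac1\theta+C_2\Big)+o(1),$$
and $\kappa(\alpha)/\alpha\le\theta+1$ for $\alpha\ge1$. By (5), each further level adds at most $C_2/\sqrt K$. Hence $\phi_m\le B$ on $(0,3]$, where $B$ depends only on $\theta$ and $\eta_M$.

On $[\ell,3]$, we have $h_m-h_l\ge c$ for all $l<m$ and large $K$. The constant $c>0$ does not depend on the local rates.

Fix a grid point $x_1$ with $|x_1-x_0|\le\ell/2$. On the window $|x-x_1|\le\ell/2$, let
$$\psi(x)=A(x-x_1)^4,\qquad A=B(4/\ell)^4 .$$
Then $\psi\ge B\ge\phi_m$ at the two outermost grid points. With $v=x-x_1$,
$$(L-\alpha_m)\psi\le A(12+4\theta)v^2-Ab_mv^4+o(1)\le\frac{A(12+4\theta)^2}{4b_m}+o(1).$$
Choose $b^*\ge1$ so that the last fraction is at most $c/2$ for $b_m\ge b^*$.

Suppose $\phi_m-\psi$ has a positive maximum in the window. It occurs at an interior point where $\phi_m>0$, so $a<m$ there. Then (3) and (4) give $(L-\alpha_m)\phi_m\ge c$. Hence $(L-\alpha_m)(\phi_m-\psi)>0$, which is impossible at a positive maximum. Thus $\phi_m(x_1)=0$.

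It follows that $R=h_m$ on $[x_0-\ell/3,x_0+\ell/3]$. Since $a\le m$ there, (4) forces $a=m$. ∎

### B. Proof of Lemma 8

Let $a(N)=m$ with $\ell\le N/\sqrt K\le3$. Suppose a higher band of length at least $\ell$ lies within distance $\gamma$, where $\gamma\le\omega\le\ell/4$.

Use the inequality in (6) that points toward this band. Its weights are $\xi^k$, where $\xi$ is $\zeta_m$ or $z_m$. We have $\xi^{\sqrt K}\to e^{-\kappa}$ for some $\kappa\ge\kappa(\alpha_m)-\theta$.

Concavity of $P$ and (7) give
$$(1-\xi)\sum_k\xi^kh_m(N\pm k)\le\eta_m\Big(1+\frac1{\kappa\ell}\Big)P(N)+o(1).$$
Apart from $O(1)$ levels, all points at distance between $\gamma$ and $\gamma+\omega$ in this direction are interior to the higher band. At these points,
$$R\ge\eta_{m+1}(1-2\omega/\ell)P(N)-o(1).$$
Elsewhere $R\ge0$. Since $P(N)$ is bounded away from zero, (6) implies
$$\eta_{m+1}\Big(1-\frac{2\omega}\ell\Big)e^{-\kappa\gamma}\big(1-e^{-\kappa\omega}\big)\le\eta_m\Big(1+\frac1{\kappa\ell}\Big)+o(1).$$

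Choose $\omega$ small, then $b^*$ large, and finally $\gamma$ small in terms of $b_m$. Because $\eta_{m+1}>\eta_m$, the inequality then fails for large $K$. ∎

### C. Proof of Proposition 1

Constants here may depend on the whole menu. For a grid point $x_1$, put $Q(x)=(x-x_1)^2$. Then $LQ\le2+4\theta$ when $|x-x_1|\le2$.

Let $I$ be an idle band other than the first. On $I$ we have $R=0$, so $L\phi_k\ge h_k\ge c_1>0$ for every mode $k$. Put $c_2=c_1/(2+4\theta)$. Then $L(\phi_k-c_2Q)\ge0$ on $I$.

Suppose $\phi_k\le\omega$ at two points of $I$ at distance $v$. Take $x_1$ nearest to their midpoint. The maximum principle gives
$$0\le\phi_k(x_1)\le\omega-c_2v^2/4+o(1).$$
So the set $\{\phi_k\le\omega\}\cap I$ has diameter at most $2\sqrt{\omega/c_2}+o(1)$. For a small fixed $\omega$, these $M$ sets cannot cover $I$. Hence $I$ contains a level $N_I$ at which $\phi_k>\omega$ for every $k$.

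*Part (a).* The first idle band is reached at the first arrival. For another idle band $I$, consider $s=(N_I-1,0,1,\mathbf 1_m)$. If $U_k$ were optimal at $s$, then (13) would give
$$0\le r(s)\le-c_m\phi_k(N_I)+bP(N_I+1).$$
The right side is negative for large $K$, so the policy idles at $s$.

From the empty state, enough arrivals cause some mode $m$ to start. While that job is in local service, arrivals and departures can bring the total count to $N_I+1$. A local completion then leads to $s$, and a cloud completion leads to the clear state of level $N_I$.

*Part (b).* Let $I$ be the second idle band. If $\pi$ starts a mixed mode at level $N_I$, it loses at least $\omega$ from that state.

Otherwise, urgency-monotonicity makes $\pi$ idle throughout the first band of mode 1. Start at a grid point $x_1$ nearest to the center of that band, and let $\tau$ be the exit time from its interior. Until $\tau$, the level moves as the M/M/1 queue, and $R=h_1\ge c_3>0$. By Dynkin's formula, the loss is at least $c_3H$, where $H=\mathbb E\int_0^\tau e^{-\beta t}dt$.

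The exit point is at distance at least $\ell/3$ from $x_1$. Applying Dynkin's formula to $Q$ gives
$$(\ell/3)^2(1-\beta H)\le(2+4\theta)H,$$
so $H$ is bounded away from zero.

Finally, the policy that offloads every job loses $\mathbb E\int_0^\infty e^{-\beta t}R(N_t)\,dt$, where $N_t$ is the M/M/1 queue and $R(0)=0$. We have $R(N)\le bN/D$ and $\mathbb EN_t\le2\sqrt K+\lambda/(K-\lambda)$. Since $D\ge\theta\sqrt K$, this loss is bounded independently of $K$. ∎
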